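# The regularization path of the ℓ₂-penalized covariance matrix estimator has $2^{\Theta(p^2)}$ jumps in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**
The $\ell_2$-penalized estimator of a $p\times p$ covariance matrix has an analytic expression if its shrinkage target is isotropic, and this case has been regarded as illustrative of the others. We examine how far that holds for the regularization path. We assume a nonsingular sample covariance matrix and take the estimator to be the global maximizer of the penalized likelihood. With an isotropic target, the distance between estimate and target jumps at most $p$ times as the penalty parameter increases. With general targets, the largest possible number of jumps is $2^{\Theta(p^2)}$, which is exponential in the number of parameters. For large $p$ this order is attained, on an open set of sample covariance matrices, by every target whose eigenvalue multiplicities are at most a fixed proper fraction of $p$, however close it is to isotropic. The jumps need not be small. For suitable diagonal targets and data, the estimated marginal and partial correlation of two variates alternate $2^{\Omega(p^2)}$ times between values near $1$ and $-1$.

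**Keywords** Correlation screening · Multivariate normal distribution · Regularization path · Ridge penalty · Schubert calculus

## 1 Introduction

Consider a sample of size $n$ from the normal law $\mathcal N(0_p,\Sigma)$, with sample covariance matrix $S$. Van Wieringen and Leday (2024) introduced the $\ell_2$-penalized covariance matrix estimator $\widehat\Sigma(\lambda)$. It minimizes the loss

$$
L_\lambda(\Sigma)=\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}S)+\tfrac12\lambda D(\Sigma),\qquad D(\Sigma)=\|\Sigma-T\|_F^2, \tag{1}
$$

over the positive definite matrices, where $\lambda>0$ is the penalty parameter and $T\succeq0$ the target. Its estimating equation is

$$
\Sigma+\lambda(\Sigma^3-\Sigma T\Sigma)=S. \tag{2}
$$

For an isotropic target $T=\alpha I$, these authors reduce (2) to $p$ scalar cubic equations. They point out that the loss is not convex and that no analytic solution seems available for general targets. Their further study is confined to the isotropic case, which they expect to be illustrative of the estimator's properties.

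One such property is the shape of the regularization path $\lambda\mapsto\widehat\Sigma(\lambda)$, over which one searches when the penalty parameter is tuned. The other ridge-type estimators have simple paths for every target. Those of Warton (2008) and Ledoit and Wolf (2004) are affine in their tuning parameters. The $\ell_2$-penalized precision matrix estimator of Van Wieringen and Peeters (2016) is an analytic function of its penalty parameter.

Complicated paths are known elsewhere. Gärtner et al. (2012) construct support vector machines whose path has exponentially many pieces. Mairal and Yu (2012) show that the lasso path with $p$ covariates has $(3^p+1)/2$ linear segments in the worst case. Both problems are convex, and the pieces arise from changes in the active set. The loss (1) is smooth and has no active set. The nonconvexity of its likelihood part has received attention in sparse and linear covariance models (Bien and Tibshirani 2011; Zwiernik et al. 2017). We are not aware of earlier bounds on the number of jumps that it can cause in the path of (1) with a general target.

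Here we determine that number up to a constant in the exponent. We first identify two situations in which the path is simple. One of them includes the isotropic target and allows at most $p$ jumps. We then state the main result: for nonsingular $S$ the worst case over all targets is $2^{\Theta(p^2)}$. The next two sections describe the construction. It reduces the loss to a function of subspaces and uses enumerative geometry to give this function many minimizers. We end with a consequence for correlation screening. All proofs are in the Supplementary Material, which follows the conclusion.

## 2 The regularization path

We assume throughout that $S\succ0$, which holds almost surely if $n\ge p$. For singular $S$ the loss has no global minimizer, since it tends to $-\infty$ as the variance along a null vector of $S$ vanishes. An *estimate* at $\lambda$ is a global minimizer of (1). We write $\|\cdot\|$ for the spectral norm.

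The squared distance $D$ between estimate and target is nonincreasing in $\lambda$. We call $\lambda$ a *jump* if two estimates at $\lambda$ have different values of $D$. The path is then discontinuous at $\lambda$, however ties are broken. A jump has *size exceeding $\kappa$* if, within some neighborhood of it, every estimate to its left differs from every estimate to its right by more than $\kappa$ in spectral norm. The number of jumps is denoted by $N(S,T)$.

**Proposition 1** *Let $S\succ0$ and $T\succeq0$.*

(i) *On the range $\lambda\|T\|^2\le3$ the estimate is unique and continuous in $\lambda$.*

(ii) *If $ST=TS$, in particular if $T$ is isotropic, then $N(S,T)\le p$.*

In the commuting case each eigenvalue of the estimate solves its own cubic equation. It may pass once from the smallest to the largest root, and it never returns. The displayed solution of Van Wieringen and Leday (2024) selects the largest root when there are three. The smallest can have the lower loss (see the proof of Lemma 5), and we adhere to the definition of the estimator as the global optimizer.

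## 3 The number of jumps

The isotropic case suggests that an estimate is governed by $p$ binary choices, so that a general target might produce about $2^p$ jumps. That many do occur, but in high dimensions there can be far more.

**Proposition 2** *Let $q\ge1$ and $0\le t_-<t_+$. Suppose that $T\succeq0$ has at least $q$ eigenvalues in $[0,t_-]$ and at least $q$ in $[t_+,\infty)$. Choose $\lambda_0$ and $\kappa$ such that*

$$
\lambda_0t_-^2<3<\lambda_0t_+^2,\qquad 0<\kappa<\tfrac23\,(t_+^2-3/\lambda_0)^{1/2}.
$$

*For every neighborhood of $\lambda_0$ there is a nonempty open set of matrices $S\succ0$ for which this neighborhood contains at least*

$$
\max\big\{2^q-1,\ 2^{\lfloor q/500\rfloor^2}\big\}
$$

*jumps, each of size exceeding $\kappa$.*

The target is prescribed, and only the data are chosen. The lower bound on the size of the jumps does not deteriorate with the dimension. For $n\ge p$ the Wishart density is positive on the positive definite cone, so the open set has positive probability under every nonsingular normal law. A target with just the two eigenvalues $t_-$ and $t_+$ shows that the constant $3$ in Proposition 1(i) is sharp: all these jumps can be placed immediately beyond $\lambda=3/\|T\|^2$.

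The quadratic exponent cannot be improved.

**Proposition 3** *There is an absolute constant $C$ such that $N(S,T)\le2^{Cp^2}$ for all $S\succ0$ and $T\succeq0$.*

**Corollary 4** *For every $\beta\in(0,1)$ there are $c>0$ and $p_0$ with the following property. If $p\ge p_0$ and no eigenvalue of $T\succeq0$ has multiplicity above $\beta p$, then*

$$
2^{cp^2}\le\max_{S\succ0}N(S,T)\le2^{Cp^2}.
$$

The corollary covers every target with distinct eigenvalues. It also covers a diagonal target with half of its entries equal to $1$ and the others equal to $1+\delta$, for any $\delta>0$. At $\delta=0$ the worst case drops to at most $p$. The other three ridge-type estimators have no jumps with either target.

## 4 The effective loss

The construction behind Proposition 2 perturbs a problem with many tied estimates. By rescaling we may take $\lambda_0=\frac13$. The univariate loss is then

$$
f_{s,t}(d)=\log d+s/d+\tfrac16(d-t)^2 .
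$$

**Lemma 5** *The function $f_{1/3,3}$ has the unique minimizer $1$, and*

$$f_{1/3,3}(1+z)=f_{1/3,3}(1)+\tfrac1{12}z^4+O(|z|^5).$$

*For each $t>3$ there is an $s(t)>0$ such that $f_{s(t),t}$ has exactly two global minimizers $d^-(t)<d^+(t)$, both with positive second derivative. These quantities are smooth in $t$, and:*

(i) *$d^-<\frac13(t-\sqrt{t^2-9})<1<\frac13(t+\sqrt{t^2-9})<d^+$, and $t-2<d^+<t$;*

(ii) *$d^-$ is strictly decreasing and $d^+$ is strictly increasing;*

(iii) *$c(t)=\frac14[(t-d^-)^2-(t-d^+)^2]$ is positive and strictly increasing.*

Divide the variates into blocks $0,1,\dots,m$, where block $0$ consists of one variate. Put $(s_0,t_0)=(\frac13,3)$. For $j\ge1$ take distinct $t_j>3$, and abbreviate $s_j=s(t_j)$, $d_j^\pm=d^\pm(t_j)$ and $c_j=c(t_j)$. Let $S_0$ and $T_0$ be the diagonal matrices that equal $s_jI$ and $t_jI$ on block $j$.

A *reflection* is a symmetric matrix whose square is the identity. It is determined by its eigenspace for the eigenvalue $1$. For a tuple $X=(X_1,\dots,X_m)$ of reflections of the blocks' sizes, define

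$$
\Sigma(z,X)=\operatorname{diag}(1+z,\Sigma_1,\dots,\Sigma_m),\qquad \Sigma_j=\tfrac12d_j^+(I+X_j)+\tfrac12d_j^-(I-X_j).
$$

Its squared distance to $T_0$ is

$$
D[\Sigma(z,X)]=\text{const}-4z+z^2-2\sum_jc_j\operatorname{tr}(X_j). \tag{3}
$$

The matrices $\Sigma(0,X)$ are precisely the estimates for $(S_0,T_0)$ at $\lambda=\frac13$. The next lemma shows that small changes in the data can break this tie according to any function of the form

$$
\Psi_\mu(z,X)=\frac{z^4}{12}-\mu\Big[2z+\sum_jc_j\operatorname{tr}(X_j)\Big]+z\sum_ja_j^\top X_ja_j+\sum_{i<j}\operatorname{tr}(X_iA_{ij}X_jA_{ij}^\top)+\sum_j\operatorname{tr}(C_jX_j). \tag{4}
$$

Here the indices run from $1$ to $m$, the $a_j$ are vectors, the $A_{ij}$ are matrices, and the $C_j$ are symmetric matrices.

**Lemma 6** *Fix the block sizes and $\tau>3$, and fix distinct $t_1,\dots,t_m$ sufficiently close to $\tau$. Let $a_j=O(\varepsilon)$, $A_{ij}=O(\varepsilon)$ and $C_j=O(\varepsilon^2)$ as $\varepsilon\downarrow0$. Then there is a matrix $S=S_0+O(\varepsilon)$, not depending on $\mu$, such that, uniformly in $\mu=O(\varepsilon^2)$, every estimate for $(S,T_0)$ at $\lambda=\frac13+\mu$ has the form*

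$$
\widehat\Sigma=\Sigma(z,X)+O(\varepsilon)\quad\text{with}\quad\Psi_\mu(z,X)\le\min\Psi_\mu+O(\varepsilon^3).
$$

*The same holds when block $0$ and all terms involving $z$ are omitted.*

The idea of producing a prescribed interaction by second-order perturbation of a degenerate problem is familiar from the gadgets of Kempe et al. (2006).

**Example 1** Omit block $0$ and take $q$ blocks of size one, so that $X_j=x_j\in\{-1,1\}$. Put $g(x)=\sum_jc_jx_j$. By Lemma 5(iii), the $t_j$ can be chosen such that the $2^q$ values of $g$ are distinct. With $A_{ij}=\varepsilon\sqrt{c_ic_j}$, $C_j=0$ and $\mu=\varepsilon^2\nu$,

$$
\Psi_\mu(x)=\tfrac12\varepsilon^2[g(x)-\nu]^2+\text{terms free of }x.
$$

The optimal sign pattern is the one with $g(x)$ nearest to $\nu$. As $\nu$ increases, the estimate visits all $2^q$ patterns of small and large variances. This gives $2^q-1$ jumps in dimension $q$.

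## 5 Tied estimates

To go beyond Example 1 we let the eigenvectors within large blocks carry the choices. This requires a bounded number of conditions on a subspace that have finitely many, but very many, real solutions.

**Lemma 7** *For every integer $b\ge1$ there are subspaces $\mathcal F_1,\dots,\mathcal F_{10}$ of $\mathbb R^{7b}$, each of dimension $5b$, with the following property. The number $K$ of $2b$-dimensional subspaces $\mathcal H$ such that $\dim(\mathcal H\cap\mathcal F_j)\ge b$ for all $j$ is finite and at least $2^{b^2}$.*

That all solutions can be made real is a theorem of Vakil (2006). We bound their number by comparing dimensions of representations, as is done for large Littlewood–Richardson coefficients (cf. Pak et al. 2019). The conditions of Lemma 7 can be expressed through the last two sums of (4).

**Lemma 8** *Let $b$ and $K$ be as in Lemma 7. There are $38$ blocks of total size $490b+6$, with block $14$ of size two, and a nonnegative function*

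$$
E(X)=\text{const}+\sum_{i<j}\operatorname{tr}(X_i\bar A_{ij}X_j\bar A_{ij}^\top)+\sum_j\operatorname{tr}(\bar C_jX_j),\qquad\bar A_{11,13}=0,\quad\bar A_{11,14}=0,
$$

*such that on the zero set of $E$:*

(i) *all $X_j$ have trace zero;*

(ii) *$X_{13}=X_{11}$, and this reflection takes exactly $K$ values;*

(iii) *each of these values occurs together with every reflection $X_{14}$ of trace zero.*

The $K$ solutions have equal traces. By (3), the penalty therefore does not distinguish between them. Block $0$ provides the link with $\lambda$. Its loss is quartic, so a change $\mu$ in the penalty parameter moves $z$ by the much larger amount $(6\mu)^{1/3}$. A weak coupling between $z$ and $X_{11}$ then leads the estimate through all $K$ solutions, and a second coupling reverses $X_{14}$ at each of them.

## 6 Correlation screening

Van Wieringen and Leday (2024) compare the ridge-type estimators as tools for screening marginal and partial correlations. The reversals of block $14$ show how strongly the screened quantities can depend on the penalty parameter.

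**Proposition 9** *Let $\rho\in(0,1)$, let $b\ge1$ be an integer, and put $p=490b+7$ and $M=2^{b^2+1}$. There are a diagonal target $T\succ0$, values $\lambda_1<\dots<\lambda_M$, and a nonempty open set of matrices $S\succ0$ with the following property. In every estimate at $\lambda_i$, the marginal and the partial correlation of the first two variates both exceed $\rho$ if $i$ is odd, and are both below $-\rho$ if $i$ is even. All sample correlations between distinct variates can be taken arbitrarily close to zero.*

By comparison, the estimator of Warton (2008), and that of Ledoit and Wolf (2004) with a diagonal target, never reverse the sign of a marginal correlation.

## 7 Conclusion

For nonsingular sample covariance matrices, the path of the $\ell_2$-penalized covariance matrix estimator has at most $p$ jumps with an isotropic target and $2^{\Theta(p^2)}$ jumps in the worst case. In this respect the isotropic analysis does not extend even to targets that are arbitrarily close to isotropic. The condition $\lambda\|T\|^2\le3$ guarantees a unique and continuous path for any target, and its constant is the best possible.

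These are worst-case results. The constructed jumps lie in a short interval of penalty parameters, and we make no claim about their number for typical data. The constant $500$ has not been optimized, and in dimensions of practical size $2^q-1$ is the better of the two lower bounds. For targets that differ from an isotropic one by a matrix of small rank, our upper and lower bounds do not match.

## Supplementary Material

### A Preliminaries

We use two elementary facts.

*Continuity.* The sublevel sets of $\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}S)$ are compact in the positive definite cone, locally uniformly in $S\succ0$. Hence estimates exist. Moreover, if $(\lambda,S)$ converges to a pair with $S\succ0$, then every corresponding sequence of estimates has a subsequence that converges to an estimate of the limiting problem.

*Monotonicity.* Let $\Sigma$ and $\Sigma'$ be estimates at $\lambda<\lambda'$. Adding $L_\lambda(\Sigma)\le L_\lambda(\Sigma')$ and $L_{\lambda'}(\Sigma')\le L_{\lambda'}(\Sigma)$ gives $D(\Sigma)\ge D(\Sigma')$.

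Call a compact interval $\Lambda\subset(0,\infty)$ a *$\kappa$-bracket* if the set of all estimates at all $\lambda\in\Lambda$ is a union of two compact sets $\mathcal U$ and $\mathcal V$ such that:

- $D(\Sigma)>D(\Sigma')$ and $\|\Sigma-\Sigma'\|>\kappa$ whenever $\Sigma\in\mathcal U$ and $\Sigma'\in\mathcal V$;
- the estimates at the left endpoint lie in $\mathcal U$, and those at the right endpoint lie in $\mathcal V$.

**Lemma 10** *Let $\Lambda$ be a $\kappa$-bracket for the $q\times q$ matrices $(S',T')$.*

(i) *The interior of $\Lambda$ contains a jump of size exceeding $\kappa$.*

(ii) *$\Lambda$ remains a $\kappa$-bracket under sufficiently small perturbations of $S'$.*

(iii) *If a $p\times p$ target $T$ has leading block $T'$, then $\Lambda$ is a $\kappa$-bracket for $(\operatorname{diag}(S',\zeta^2I),T)$ for all sufficiently small $\zeta>0$.*

*Proof* (i) The parameters in $\Lambda$ with an estimate in $\mathcal U$, and those with an estimate in $\mathcal V$, form two nonempty closed sets that cover $\Lambda$. They share a point, which is interior and is a jump. By monotonicity, the estimates to its left lie in $\mathcal U$ and those to its right in $\mathcal V$.

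(ii) By compactness, the strict inequalities hold with a margin on small closed neighborhoods of $\mathcal U$ and $\mathcal V$. By continuity, the perturbed estimates lie in these neighborhoods for all $\lambda\in\Lambda$, and in the appropriate one at each endpoint.

(iii) Substitute $\Sigma=Z\widetilde\Sigma Z$ with $Z=\operatorname{diag}(I,\zeta I)$. Up to an additive constant, the loss becomes

$$
\log|\widetilde\Sigma|+\operatorname{tr}[\widetilde\Sigma^{-1}\operatorname{diag}(S',I)]+\tfrac12\lambda\|Z\widetilde\Sigma Z-T\|_F^2 .
$$

This is continuous at $\zeta=0$, and the continuity argument above applies to it. Let $\Sigma'$ be the leading block of $\widetilde\Sigma$, let $P$ be its Schur complement, and let $B=\widetilde\Sigma_{21}(\Sigma')^{-1}$. At $\zeta=0$ the display equals, up to a constant, the loss of $\Sigma'$ for $(S',T')$ plus

$$\log|P|+\operatorname{tr}[P^{-1}(I+BS'B^\top)].$$

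This last expression is minimized only by $B=0$ and $P=I$. So, as $\zeta\downarrow0$, the estimates approach the matrices $\operatorname{diag}(\Sigma',0)$ with $\Sigma'$ an estimate for $(S',T')$. The embedding $\Sigma'\mapsto\operatorname{diag}(\Sigma',0)$ preserves distances and changes $D$ by a constant. We conclude as in (ii). ∎

### B Proof of Proposition 1

(i) Put $\Omega=\Sigma^{-1}$ and $\alpha=\|T\|$. Up to a constant the loss is

$$
\operatorname{tr}[g(\Omega)]+\operatorname{tr}(\Omega S)+\lambda\operatorname{tr}[(\alpha I-T)\Omega^{-1}],\qquad g(\omega)=-\log\omega+\frac{\lambda}{2\omega^2}-\frac{\lambda\alpha}{\omega}.
$$

The last trace is convex in $\Omega$ because $\alpha I-T\succeq0$. Furthermore,

$$\omega^4g''(\omega)=(\omega-\lambda\alpha)^2+\lambda(3-\lambda\alpha^2).$$

Thus $g$, and with it $\operatorname{tr}[g(\Omega)]$, is strictly convex. The estimate is unique, and hence continuous in $\lambda$.

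(ii) Let $u_1,\dots,u_p$ be common orthonormal eigenvectors of $S$ and $T$, with eigenvalues $s_j$ and $t_j$. With $f_j(d)=\log d+s_j/d+\frac12\lambda(d-t_j)^2$, applied as a matrix function,

$$
L_\lambda(\Sigma)=\sum_ju_j^\top f_j(\Sigma)u_j. \tag{5}
$$

Hence $\min L_\lambda=\sum_j\min f_j$. At a jump, the concave function $\lambda\mapsto\min L_\lambda$ has two different supergradients. Some $\min f_j$ is then not differentiable in $\lambda$, so by the envelope theorem $f_j$ has two minimizers. It suffices to show that, for each $j$, this happens for at most one $\lambda$.

Drop the index $j$. If $s=t$, the minimizer is unique. Otherwise all stationary points lie strictly between $s$ and $t$ and solve

$$\lambda=\psi(d):=\frac{d-s}{d^2(t-d)}.$$

Between two minimizers $d_1<d_2$ lies a third stationary point, so $\psi'$ has two zeros in $(d_1,d_2)$. By monotonicity, such intervals for different $\lambda$ are disjoint. But the zeros of $\psi'$ solve $2d^2-(t+3s)d+2st=0$, so there are at most two in total. ∎

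### C Proof of Proposition 3

Let $\mathcal Z\subset\mathbb R^k$ be the common zero set of finitely many polynomials of degree at most four in $x_1,\dots,x_k$ and $e^{x_1}$. We use two known facts.

- The set $\mathcal Z$ has at most $C_0^k$ connected components, for an absolute constant $C_0$. This is a special case of Khovanskii's bound (Khovanskii 1991; Gabrielov and Vorobjov 2004, Sect. 3).
- Any two points of a component are joined within it by a continuous path that is continuously differentiable off a finite set. This follows from the o-minimality of the real exponential field (Wilkie 1996; van den Dries 1998).

Take as variables the scalars $\lambda,u,w$ and, for $i=1,2$, symmetric matrices $\Sigma_i$ and $\Omega_i$, a lower triangular matrix $R_i$, and scalars $\pi_{i1},\dots,\pi_{ip}$. Set $\pi_{i0}=1$. Impose (2) on both $\Sigma_1$ and $\Sigma_2$, together with

$$
\Sigma_i=R_iR_i^\top,\qquad\Sigma_i\Omega_i=I,\qquad\pi_{ij}=\pi_{i,j-1}(R_i)_{jj}^2,\qquad\pi_{1p}=e^u\pi_{2p},
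$$

$$
u+\operatorname{tr}[(\Omega_1-\Omega_2)S]+\tfrac12\lambda[D(\Sigma_1)-D(\Sigma_2)]=0,\qquad w[D(\Sigma_1)-D(\Sigma_2)]=1 .
$$

These equations have degree at most four and involve $O(p^2)$ variables. They state that $\Sigma_1$ and $\Sigma_2$ are positive definite stationary points of $L_\lambda$ with equal loss and different $D$. Every jump is therefore the $\lambda$-coordinate of a solution.

Differentiate the identity $L_\lambda(\Sigma_1)=L_\lambda(\Sigma_2)$ along a path of solutions. By stationarity, $[D(\Sigma_1)-D(\Sigma_2)]\dot\lambda=0$, so $\dot\lambda=0$. Thus $\lambda$ is constant on each component, and there are at most as many jumps as components. ∎

### D Proof of Lemma 5

We have $f_{s,t}'(d)=[\phi(d)-s]/d^2$ with $\phi(d)=d+\frac13d^2(d-t)$. For $(s,t)=(\frac13,3)$ the numerator is $\frac13(d-1)^3$, which gives the first claim.

Let $t>3$. The derivative $\phi'(d)=1+d^2-\frac23td$ has zeros $e_\pm=\frac13(t\pm\sqrt{t^2-9})$, and $e_-e_+=1$. For $\max\{0,\phi(e_+)\}<s<\phi(e_-)$, the function $f=f_{s,t}$ has exactly two local minimizers $d^-<e_-$ and $d^+>e_+$. Both have positive second derivative.

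The difference $f(d^-)-f(d^+)$ has derivative $1/d^--1/d^+>0$ in $s$. It changes sign over the stated range:

- As $s\uparrow\phi(e_-)$, the limiting $f$ decreases on $(0,d^+)$, so the difference becomes positive.
- If $\phi(e_+)>0$ and $s\downarrow\phi(e_+)$, the limiting $f$ increases on $(d^-,\infty)$, so the difference becomes negative.
- If $\phi(e_+)\le0$ and $s\downarrow0$, then $\min f\le f(s)\to-\infty$ while $f(d^+)>0$, so the difference again becomes negative.

Its unique zero is $s(t)$. Smoothness follows from the implicit function theorem.

(i) It remains to show that $t-2<d^+<t$. We have $s=\phi(d^-)<d^-<1$, whereas $\phi(d)\ge d$ for $d\ge t$. Hence $d^+<t$. Suppose that $d=d^+$ satisfied $t-d\ge2$. From $\phi(d)>0$ we get $d(t-d)<3$, so $1<d<\frac32$. Then $\phi'(d)\le\frac13(d-1)(d-3)<0$, a contradiction.

(ii) Differentiating $f(d^-)=f(d^+)$ in $t$ gives $\dot s=-\frac13d^-d^+$. Differentiating $\phi(d^\pm)=s$ then gives

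$$\phi'(d^\pm)\,\dot d^\pm=\tfrac13[(d^\pm)^2-d^-d^+].$$

So $\dot d^-<0<\dot d^+$.

(iii) Positivity follows from $d^-<d^+<t$. By (ii),

$$2\dot c=(t-d^-)(1-\dot d^-)-(t-d^+)(1-\dot d^+)>d^+-d^->0.\qquad∎$$

### E Proof of Lemma 6

Write $f_j=f_{s_j,t_j}$, and let $L^0$ be the loss for $(S_0,T_0)$ at $\lambda=\frac13$. The implied constants may depend on the block sizes, on the $t_j$, and on the constants in the hypotheses.

*Step 1: the unperturbed estimates.* By (5), $\Sigma$ minimizes $L^0$ exactly when, for each $j$, the coordinate space of block $j$ lies in the span of the eigenvectors of $\Sigma$ whose eigenvalues minimize $f_j$. By Lemma 5, different $f_j$ have disjoint sets of minimizers. These spans are thus mutually orthogonal, and they must equal the coordinate spaces. The minimizers of $L^0$ therefore form the compact set $\mathcal M$ of all matrices $\Sigma(0,X)$. By continuity, the perturbed estimates approach $\mathcal M$ uniformly as $\varepsilon\downarrow0$.

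*Step 2: the curvature between blocks.* The gradient of $L^0$ with respect to $\Omega=\Sigma^{-1}$ is $S_0-\Sigma-\frac13\Sigma(\Sigma-T_0)\Sigma$. Write $\Sigma^{-1}=B^{-1}+H$, where $B$ is block diagonal and $H$ has zero diagonal blocks. The gradient at $B$ is block diagonal, so the expansion in $H$ has no linear term. Differentiating once more gives, near $\mathcal M$,

$$
L^0(\Sigma)=L^0(B)+Q_B(H)+O(\|H\|^3),\qquad Q_B(H)=\sum_{0\le i<j\le m}\ \sum_{u,v}h_{ij}(d_u,d_v)\,(u^\top H_{ij}v)^2 .
$$

Here $u$ and $v$ run over orthonormal eigenbases of blocks $i$ and $j$ of $B$, with eigenvalues $d_u$ and $d_v$, and

$$
h_{ij}(d,e)=de\,\big[1+\tfrac13(d^2+de+e^2-t_id-t_je)\big].
$$

If $f_i'(d)=f_j'(e)=0$, then $(d-e)h_{ij}(d,e)=de\,[s_i-s_j+\frac13de(t_i-t_j)]$. Consequently,

$$
(d^{-1}-e^{-1})^2\,h_{ij}(d,e)=[f_i(e)-f_i(d)]+[f_j(d)-f_j(e)]. \tag{6}
$$

The right-hand side is positive when $i\ne j$ and $d$ and $e$ minimize $f_i$ and $f_j$, respectively. Hence $Q_B$ is uniformly positive definite for $B$ near $\mathcal M$.

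*Step 3: the signs of the couplings.* For $1\le i<j$ define

$$
\gamma_{ij}=\frac14\left[\frac1{h_{ij}(d_i^+,d_j^-)}+\frac1{h_{ij}(d_i^-,d_j^+)}-\frac1{h_{ij}(d_i^+,d_j^+)}-\frac1{h_{ij}(d_i^-,d_j^-)}\right].
$$

Let $t_i\neq t_j$ tend to $\tau$. By (6), the first two denominators tend to zero from above. The last two tend to $(d^\pm)^2\phi'(d^\pm)>0$, evaluated at $\tau$. So $\gamma_{ij}>0$ once the $t_j$ are close enough to $\tau$. This is the closeness required in the lemma.

For block $0$ define

$$
\gamma_{0j}=\frac12\,\frac{\partial}{\partial z}\left[\frac1{h_{0j}(1+z,d_j^-)}-\frac1{h_{0j}(1+z,d_j^+)}\right]_{z=0}.
$$

The derivative of $h_{0j}(1+z,e)$ at $z=0$ is $\frac13e^2(e+2-t_j)$. By Lemma 5(i), it is negative for $e=d_j^-$ and positive for $e=d_j^+$. So $\gamma_{0j}>0$.

*Step 4: elimination of $H$.* Take $S=S_0+R+W$. The symmetric matrix $R$ has zero diagonal blocks and off-diagonal blocks

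$$R_{ij}=\gamma_{ij}^{-1/2}A_{ij},\qquad R_{0j}=\gamma_{0j}^{-1/2}a_j^\top.$$

The block diagonal matrix $W=O(\varepsilon^2)$ is chosen in Step 6. Near $\mathcal M$,

$$
L_\lambda(\Sigma)=L^0(B)+\tfrac12\mu D(B)+\operatorname{tr}(B^{-1}W)+Q_B(H)+\operatorname{tr}(HR)+O(\|H\|^3+\varepsilon^2\|H\|).
$$

At an estimate, comparison with $H=0$ shows that $H=O(\varepsilon)$. The minimum of $Q_B(H)+\operatorname{tr}(HR)$ over $H$ is also attained at some $H=O(\varepsilon)$. It equals $-\Gamma(B)$, where

$$
\Gamma(B)=\sum_{0\le i<j\le m}\ \sum_{u,v}\frac{(u^\top R_{ij}v)^2}{h_{ij}(d_u,d_v)} .
$$

Put $\Delta(B)=\frac12\mu D(B)+\operatorname{tr}(B^{-1}W)-\Gamma(B)$. It follows that the matrix $B$ of an estimate minimizes $L^0+\Delta$, up to $O(\varepsilon^3)$, over the block diagonal matrices near $\mathcal M$. Since $Q_B$ is smooth in $B$ and uniformly positive definite, $\Delta$ is smooth with gradient $O(\varepsilon^2)$.

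*Step 5: rounding the eigenvalues.* Write the matrix $B$ of an estimate as $\operatorname{diag}(1+z,B_1,\dots,B_m)$. Let $X_j=\operatorname{sign}(B_j-I)$, in the sense of matrix functions, and let $r=\|B-\Sigma(z,X)\|_F$. The matrices $B$ and $\Sigma(z,X)$ have a common eigenbasis. By Lemma 5, $L^0(B)-\min L^0$ is thus at least a constant multiple of $r^2+z^4$. Comparison with $\Sigma(0,X)$ yields

$$r^2+z^4=O(\varepsilon^2r+\varepsilon^2|z|+\varepsilon^3).$$

By Young's inequality, $r=O(\varepsilon^{4/3})$ and $z=O(\varepsilon^{2/3})$. In particular, $\widehat\Sigma=\Sigma(z,X)+O(\varepsilon)$. Replacing $B$ by $\Sigma(z,X)$ does not increase $L^0$, and it changes $\Delta$ by $O(\varepsilon^2r)=O(\varepsilon^3)$. So $\Sigma(z,X)$ too minimizes $L^0+\Delta$ up to $O(\varepsilon^3)$.

*Step 6: identification of the loss.* Let $z=O(\varepsilon^{2/3})$, so that $|z|^5$ and $\varepsilon^2z^2$ are $O(\varepsilon^3)$. The spectral projections of block $j$ of $\Sigma(z,X)$ are $\frac12(I\pm X_j)$. Substituting these in $\Gamma$ and using the definitions in Step 3 gives

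$$
-\Gamma[\Sigma(z,X)]=z\sum_ja_j^\top X_ja_j+\sum_{1\le i<j}\operatorname{tr}(X_iA_{ij}X_jA_{ij}^\top)+\ell(z,X)+O(\varepsilon^3).
$$

Here $\ell$ is affine in $(z,X)$, with coefficients that are $O(\varepsilon^2)$ and free of $\mu$. Furthermore,

$$
\operatorname{tr}[\Sigma(z,X)^{-1}W]=\text{const}-W_{00}z-\tfrac12\sum_j(1/d_j^--1/d_j^+)\operatorname{tr}(W_{jj}X_j)+O(\varepsilon^3).
$$

We can thus choose $W=O(\varepsilon^2)$, free of $\mu$, such that the linear terms of this expression and of $\ell$ add up to $\sum_j\operatorname{tr}(C_jX_j)$. By (3) and Lemma 5,

$$(L^0+\Delta)[\Sigma(z,X)]=\Psi_\mu(z,X)+\text{terms free of }(z,X)+O(\varepsilon^3).$$

The exact minimizers of $\Psi_\mu$ also satisfy $z=O(\varepsilon^{2/3})$, so this expansion applies to them as well. Together with Step 5 this proves the lemma. Without block $0$ the argument is the same, with the terms in $z$ deleted. ∎

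### F Proofs of Lemmas 7 and 8

*Proof of Lemma 7* The Grassmannian of $2b$-dimensional subspaces of $\mathbb C^{7b}$ has dimension $10b^2$. For $\mathcal F$ of dimension $5b$, the condition $\dim(\mathcal H\cap\mathcal F)\ge b$ defines the Schubert variety of the $b\times b$ square partition, which has codimension $b^2$.

Vakil (2006) proves the following. For any Schubert conditions on a Grassmannian whose codimensions add up to its dimension, there are real flags for which the Schubert varieties meet transversally and in real points only. So real $\mathcal F_1,\dots,\mathcal F_{10}$ exist for which $K$ equals the intersection number.

Schubert classes and irreducible polynomial representations multiply by the same Littlewood–Richardson coefficients (Fulton 1997, Chaps. 8 and 9). Let $V$ be the irreducible representation of $GL_{2b}(\mathbb C)$ with highest weight $(b,\dots,b,0,\dots,0)$, where both entries are repeated $b$ times. Then $K$ is the multiplicity of $\det^{5b}$ in $V^{\otimes10}$.

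Let $m_\pi$ be the multiplicity of the irreducible representation $V_\pi$ in $V^{\otimes5}$. Here $\pi$ ranges over the partitions of $5b^2$ with at most $2b$ parts. Since $V\cong V^*\otimes\det^b$, Schur's lemma gives $K=\sum_\pi m_\pi^2$.

By Weyl's dimension formula and Jensen's inequality,

$$
\dim V=\prod_{1\le i\le b<j\le2b}\Big(1+\frac b{j-i}\Big)\ge2^{b^2},
$$

because $x\mapsto\log(1+b/x)$ is convex and the $b^2$ differences $j-i$ have mean $b$. By the Cauchy identity, $\sum_\pi(\dim V_\pi)^2$ is the number of monomials of degree $5b^2$ in $4b^2$ variables. This number is $\binom{9b^2-1}{5b^2}\le2^{9b^2}$. The Cauchy–Schwarz inequality now yields

$$
2^{10b^2}\le(\dim V)^{10}=\Big(\sum_\pi m_\pi\dim V_\pi\Big)^2\le2^{9b^2}K.\qquad∎
$$

*Proof of Lemma 8* Blocks $1,\dots,13$ have size $14b$, and block $14$ has size two. Each block $j\in\{1,\dots,11,14\}$ receives two companion blocks $j'$ and $j''$ of its own size. This makes $38$ blocks of total size $35\cdot14b+6=490b+6$.

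Let $\mathcal P_j$ be the eigenspace of $X_j$ for the eigenvalue $1$, and let $\Pi_{\mathcal A}$ denote the orthogonal projection on a subspace $\mathcal A$. Write $\mathbb R^{14b}=\mathbb R^{7b}\oplus\mathbb R^{7b}$. Let $\Pi$ be the projection on the first summand, and let $\mathcal E_k$ be a fixed $k$-dimensional subspace of the second. The function $E$ is the sum of four groups of nonnegative terms.

*(a) Dimensions.* For $j\in\{1,\dots,11,14\}$ include $\|X_j+X_{j'}+X_{j''}\|_F^2$. If this vanishes, then $X_jX_{j'}+X_{j'}X_j=-I$. Multiplying by $X_j$ or by $X_{j'}$ and taking traces gives

$$\operatorname{tr}X_j=-2\operatorname{tr}X_{j'},\qquad\operatorname{tr}X_{j'}=-2\operatorname{tr}X_j.$$

So all three traces are zero. Conversely, a reflection $X_j$ of trace zero anticommutes with some reflection $Y$. The companions $-\frac12X_j\pm\frac{\sqrt3}2Y$ are then reflections that make the term vanish.

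*(b) Inclusions.* The term $\operatorname{tr}[\Pi_{\mathcal A}(I-X_j)]+\operatorname{tr}[(I-\Pi_{\mathcal B})(I+X_j)]$ vanishes exactly when $\mathcal A\subset\mathcal P_j\subset\mathcal B$. Use such terms to impose

$$
0\oplus\mathcal E_{6b}\subset\mathcal P_j\subset\mathcal F_j\oplus\mathcal E_{6b}\quad(j\le10),\qquad0\oplus\mathcal E_{2b}\subset\mathcal P_{11}\subset\mathbb R^{7b}\oplus\mathcal E_{2b}.
$$

By (a), these $\mathcal P_j$ have dimension $7b$. The inclusions thus say that $\mathcal P_j=\mathcal W_j\oplus\mathcal E_{6b}$ with $\mathcal W_j\subset\mathcal F_j$ of dimension $b$, and that $\mathcal P_{11}=\mathcal H^\perp\oplus\mathcal E_{2b}$ with $\mathcal H\subset\mathbb R^{7b}$ of dimension $2b$.

*(c) Incidences.* For $j\le10$ include

$$\|(I+X_j)\Pi(I+X_{11})\|_F^2=4\operatorname{tr}[(I+X_j)\Pi(I+X_{11})\Pi].$$

Given (a) and (b), this vanishes exactly when $\mathcal W_j\subset\mathcal H$.

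*(d) A copy.* Include $\|X_{11}+X_{12}\|_F^2+\|X_{12}+X_{13}\|_F^2$. This vanishes exactly when $X_{13}=-X_{12}=X_{11}$.

Expand all terms using $X_j^2=I$. Each pair of blocks occurs in at most one bilinear term, and its matrix $\bar A_{ij}$ is $\sqrt2I$ or $2\Pi$. The pairs $(11,13)$ and $(11,14)$ do not occur. On the zero set, the values of $X_{11}$ correspond one-to-one to the subspaces $\mathcal H$ of Lemma 7, and $X_{14}$ is restricted only by (a). ∎

### G Proofs of Proposition 2, Corollary 4 and Proposition 9

*Proof of Proposition 2* Replacing $(\Sigma,S,T,\lambda)$ by $(a\Sigma,aS,aT,\lambda/a^2)$, with $a>0$, changes the loss by a constant. We may therefore assume that $\lambda_0=\frac13$, so that $t_-<3<t_+$. Choose $\tau\in(3,t_+)$ with $\frac23\sqrt{\tau^2-9}>\kappa$. Take the $t_j$ so close to $\tau$ that Lemma 6 applies, that $3<t_j<t_+$, and that $d_j^+-d_j^->\kappa$. The last is possible by Lemma 5(i). We first construct disjoint $\kappa$-brackets for the target $T_0$ and then transfer them to $T$.

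*Step 1: $2^q-1$ brackets in dimension $q$.* In Example 1, let $g(x)<g(x')$ be consecutive values of $g$. Let $\nu$ range over the closed middle half of the interval between them. For small $\varepsilon$, Lemma 6 shows that every estimate has sign pattern $x$ or $x'$. Only $x$ occurs at the left endpoint and only $x'$ at the right one. By (3), the estimates with pattern $x$ have the larger $D$. The two patterns differ in some coordinate $j$, where the estimated variances differ by $d_j^+-d_j^-+O(\varepsilon)>\kappa$. So each of these $2^q-1$ disjoint intervals gives a $\kappa$-bracket.

*Step 2: a limiting problem in dimension $490b+7$.* Suppose that $b=\lfloor q/500\rfloor\ge1$, since otherwise Step 1 already gives the required number. Use block $0$ and the blocks of Lemma 8. Their total size is $490b+7\le q$.

Choose a vector $w$ for which $-w^\top X_{11}w$ takes $K$ distinct values $y_1<\dots<y_K$ on the zero set of $E$. This only requires $w$ to avoid the zeros of finitely many nonzero quadratic forms. Choose $\delta>0$ with $y_{k+1}-y_k>4\delta$ for all $k$. Let $v=(1,1)^\top/\sqrt2$, and let $\eta>0$ be a constant to be fixed in Step 3.

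Put $\theta=\varepsilon^{7/10}$, so that

$$
\theta^3=o(\varepsilon^2),\qquad\varepsilon^3=o(\theta^4),\qquad\varepsilon=o(\theta).
$$

Apply Lemma 6 with $C_j=\varepsilon^2\bar C_j$, $A_{ij}=\varepsilon\bar A_{ij}$ and $a_j=0$, with the four exceptions

$$
a_{11}=\theta^{3/2}\sqrt\eta\,w,\quad a_{14}=\theta^{3/2}\sqrt{\eta\delta}\,v,\quad A_{11,13}=\theta^2\sqrt{\eta/2}\,ww^\top,\quad A_{11,14}=\theta^2\sqrt{\eta\delta}\,wv^\top.
$$

Write $\mu=\theta^3\nu$ with $\nu$ bounded, $z=\theta y$, and $\xi=v^\top X_{14}v$. Then

$$
\Psi_\mu=\text{const}+\varepsilon^2E(X)-\theta^3\nu\sum_jc_j\operatorname{tr}(X_j)+\theta^4G_\nu(y,X),
$$

where

$$
G_\nu(y,X)=\tfrac1{12}y^4-2\nu y+\eta\Big[y\,w^\top X_{11}w+\tfrac12(w^\top X_{11}w)(w^\top X_{13}w)+\delta\xi\,(y+w^\top X_{11}w)\Big].
$$

Let $(y,X)$ belong to an estimate, as in Lemma 6. Compare it with a minimizer of $G_\nu$ subject to $E=0$. Since $G_\nu$ is bounded below, we get $E(X)=O(\theta^3/\varepsilon^2)=o(1)$. So $X$ approaches the zero set of $E$. Its traces are integers, and hence they vanish for small $\varepsilon$. As $E\ge0$, the same comparison now gives

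$$G_\nu(y,X)\le\min_{E=0}G_\nu+O(\varepsilon^3/\theta^4).$$

Thus $y$ is bounded, and at every limit point of $(\nu,y,X)$ as $\varepsilon\downarrow0$, the pair $(y,X)$ minimizes $G_\nu$ subject to $E=0$. Moreover, by (3) and Lemma 6,

$$
D(\widehat\Sigma)=\text{const}-4\theta y+o(\theta),\qquad v^\top\widehat\Sigma_{14,14}\,v=\tfrac12(d_{14}^++d_{14}^-)+\tfrac12(d_{14}^+-d_{14}^-)\xi+o(1), \tag{7}
$$

where $\widehat\Sigma_{14,14}$ is diagonal block $14$ of the estimate.

*Step 3: $K$ brackets.* On the zero set of $E$, $G_\nu$ takes the values

$$
\tfrac1{12}y^4-2\nu y-\tfrac12\eta y^2+\eta\big[\tfrac12(y-y_l)^2+\delta\xi(y-y_l)\big], \tag{8}
$$

where $l\in\{1,\dots,K\}$ and $\xi\in[-1,1]$ can be chosen freely. Consider the disjoint intervals

$$I_k=\{\nu:|(6\nu)^{1/3}-y_k|\le\delta\},\qquad k=1,\dots,K.$$

For $\eta=0$, the unique optimal $y$ is $(6\nu)^{1/3}$. Fix $\eta>0$ so small that every minimizer of (8) satisfies $|y-(6\nu)^{1/3}|<\delta$, for all $\nu$ in these intervals.

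Let $\nu\in I_k$, so that a minimizer has $|y-y_k|<2\delta$. The minimum over $\xi$ of the square bracket in (8) is $\frac12(y-y_l)^2-\delta|y-y_l|$. On this range of $y$, it is nonpositive for $l=k$ and positive for $l\ne k$. After minimization over $l$ and $\xi$, the function (8) is there a smooth function of $y$ minus $\eta\delta|y-y_k|$. Such a function has no local minimum at $y_k$. Every minimizer is thus of one of two kinds:

$$
y<y_k\ \text{ and }\ \xi=1,\qquad\text{or}\qquad y>y_k\ \text{ and }\ \xi=-1.
$$

Only the first kind occurs at the left endpoint of $I_k$, and only the second at the right endpoint. By compactness, $|y-y_k|$ is bounded away from zero over all these minimizers.

By Step 2 and (7), for small $\varepsilon$ the estimates with $\nu\in I_k$ fall into two corresponding classes. The classes are separated by a gap in $D$, so both are compact, and the first has the larger $D$. Their members differ in spectral norm by at least $d_{14}^+-d_{14}^--o(1)>\kappa$. Hence the intervals $\frac13+\theta^3I_k$ are $K\ge2^{b^2}$ disjoint $\kappa$-brackets.

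*Step 4: transfer to $T$.* In either construction, fix $\varepsilon$ so small that $S\succ0$ and that all brackets lie in the given neighborhood of $\frac13$. The target $T_0$ is diagonal, has at most $q$ rows, and has its diagonal entries in $(t_-,t_+)$.

For each diagonal entry take two eigenvectors of $T$, one with eigenvalue at most $t_-$ and one with eigenvalue at least $t_+$, such that all chosen vectors are orthonormal. The plane of each pair contains a unit vector $u$ for which $u^\top Tu$ equals that entry. The planes are mutually orthogonal and invariant under $T$. In an orthonormal basis that starts with these unit vectors, $T$ therefore has leading block $T_0$.

The loss is invariant under orthogonal changes of basis. Lemma 10(iii) transfers the finitely many brackets to $T$. Part (ii) of that lemma extends them to an open set of matrices $S$, and part (i) supplies a jump of size exceeding $\kappa$ in each. ∎

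*Proof of Corollary 4* Let $\alpha$ be a median eigenvalue of $T$. At least $(1-\beta)p$ eigenvalues differ from $\alpha$, so at least $(1-\beta)p/2$ lie strictly on one side of it. At least $p/2$ eigenvalues equal $\alpha$ or lie on the other side. Proposition 2 thus applies with $q=\lceil(1-\beta)p/2\rceil$, which gives the lower bound. The upper bound is Proposition 3. ∎

*Proof of Proposition 9* Use Steps 2 and 3 of the proof of Proposition 2, with $T=T_0$. Take $\tau$ so large that $(1-9/t_{14}^2)^{1/2}>\rho$, and list the two variates of block $14$ first.

A $2\times2$ reflection of trace zero with $v^\top X_{14}v=\pm1$ equals $\pm\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. In the block diagonal matrix $\Sigma(0,X)$, the marginal and the partial correlation of these two variates then both equal

$$\pm\frac{d_{14}^+-d_{14}^-}{d_{14}^++d_{14}^-}.$$

By Lemma 5(i), the modulus of this ratio exceeds $(1-9/t_{14}^2)^{1/2}>\rho$. For small $\varepsilon$, both estimated correlations are therefore above $\rho$ at the left endpoint of each bracket and below $-\rho$ at its right endpoint. There are $2K\ge M$ endpoints, and we take the first $M$. By continuity, these finitely many strict inequalities persist on an open set of matrices $S$. Finally, $S=S_0+O(\varepsilon)$ with $S_0$ diagonal, so the sample correlations are as small as desired. ∎
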